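\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[left=1.3in,right=1.3in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\pto}{\xrightarrow{p}}

\begin{document}

\title{A Short Proof of Convergence for Random Projection Estimation of Discrete-Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Chiong and Shum for the random projection estimator of discrete-choice models. The projection matrix $R$ affects their criterion function only through $R'R$, which is a sample average whose mean is the identity matrix. Uniform convergence of the criterion, and with it convergence of the estimator to the identified set, then follow from the law of large numbers and continuity. The proof needs no convexity and no variance formula, and it allows the projection to be drawn from any distribution with mean zero and variance one.
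\end{abstract}

\section{Introduction}

When consumers choose among thousands of products, the data for a demand model can be too large to handle directly. \citet{cs16,cs19} proposed to multiply the data by a random $k$-by-$d$ matrix $R$, where $d$ is the number of products, and to fit the model's {\em cyclic monotonicity} inequalities to the result. Their main theorem says that, for a given dataset, the estimates approach the set identified by the full data as $k$ increases.\footnote{This is Theorem 2 of \citet{cs16}, which rests on their Theorem 1. We prove both and keep their numbers. All comments on statements and proofs refer to the arXiv version of April 2016; we have not checked them against the journal version.}

The original proof has five steps. It rewrites the inequalities as differences of squared Euclidean distances. It obtains convergence of the criterion at each parameter value from a variance formula of \citet{lhc}. It shows that the criterion is convex. It passes from pointwise to uniform convergence by the Convexity Lemma of \citet{pollard}. Finally, it appeals to \citet{cht} for convergence of the minimizers.

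In this paper, we take the limit before the parameter enters. The compressed and uncompressed criteria are one continuous function, evaluated at the matrix $R'R$ and at the identity matrix $I$ respectively, and $R'R$ tends to $I$ by the law of large numbers. Since $R'R$ does not involve the parameter, the convergence is uniform from the start. This observation replaces the first four steps. The fifth is a standard one-line comparison, which we write out. The only outside facts used are the weak law of large numbers and the uniform continuity of a continuous function on a compact set.

\subsection{Related Literature}

The closest work is \citet{cs16}. The estimator and the two theorems are theirs, as is the only earlier proof known to us. The estimating inequalities come from \citet{sss}, who also make use of their linearity in the parameter. The sparse projection matrices are those of \citet{achlioptas} and \citet{lhc}.

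The ideas we use are familiar elsewhere, and our contribution is to notice that they suffice here. Comparing $A'R'RB$ with $A'B$ is a basic device in the literature on sketching, where it is called approximate matrix multiplication; see \citet{sarlos}, \citet{woodruff} and, in econometrics, \citet{leeng}. The step from criteria to minimizers is the usual consistency argument for extremum estimators, as in \citet[Theorem 2.1]{nm} and \citet{cht}. For a compact parameter space, the deterministic part of our argument is an instance of the maximum theorem of \citet{berge}. The extensions in Appendix~\ref{add} adapt the argument of \citet[Lemma 2]{hp}.

Section 2 sets out the model. Section 3 defines the estimator and states the theorems. Section 4 gives two examples that mark the limits of the results, and Section 5 concludes. Appendix~\ref{proofs} proves the theorems. Appendix~\ref{add}, which is not needed for them, treats unbounded parameter spaces and growing choice sets.

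\section{Modeling Framework}

There are $n$ markets and $d$ products. The dataset $\mathcal{D}$ records, for each market $i$, a $d\times b$ covariate matrix $\bm{X}^{(i)}$ and a vector $\bm{p}^{(i)}\in\mathbb{R}^d$ of market shares. A consumer in market $i$ picks the product with the largest coordinate of $\bm{X}^{(i)}\bb+\bm{\epsilon}$, where $\bb\in\mathbb{R}^b$ is the parameter and $\bm{\epsilon}$ is a vector of utility shocks. The data are treated as non-random. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $[t]_+=\max\{t,0\}$.

\subsection{Inequalities for Estimation}

A {\em cycle} is a list $a=(a_1,\dots,a_L)$ of $L=L(a)\geq2$ distinct markets, with the convention $a_{L+1}=a_1$. There are finitely many cycles. The criterion function is
\begin{equation}\label{Q}
Q(\bb)=\sum_{a}\Bigg[\sum_{l=1}^{L}\big(\bm{X}^{(a_{l+1})}\bb-\bm{X}^{(a_l)}\bb\big)\cdot\bm{p}^{(a_l)}\Bigg]_+^2,
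\end{equation}
where $a$ runs over all cycles, or over any fixed collection of them. If the shocks have the same distribution in all markets, cyclic monotonicity makes each inner sum non-positive at the true parameter. This motivates (\ref{Q}) but plays no part in the proofs.

We write $\B$ for the set over which $Q$ is minimized. Chiong and Shum start from a convex set and impose the normalization $\|\bb\|=1$. Except where stated otherwise, we let $\B$ be {\em any nonempty bounded subset} of $\mathbb{R}^b$. This includes every normalized parameter space, and $\B$ need not be convex, open or closed.\footnote{Chiong and Shum do not repeat the normalization in their theorems, but their proof also relies on boundedness, since the Convexity Lemma gives uniform convergence only on compact sets. Section~\ref{ex1} shows that both theorems can fail on $\B=\mathbb{R}^2$. Proposition~\ref{unbounded} shows that Theorem~\ref{conv} does hold on an unbounded convex $\B$ whenever the identified set is bounded.}

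\section{Random Projection}

\begin{define}[Random projection matrix]
Let $F$ be a distribution with mean zero and variance one. A random projection matrix is a $k\times d$ matrix $R$ with entries $R_{ij}=Z_{ij}/\sqrt{k}$, where the $Z_{ij}$ are independent draws from $F$. It is {\em sparse with parameter} $s\geq1$ if $F$ puts mass $1/(2s)$ on each of $\pm\sqrt{s}$ and the remaining mass on zero.
\end{define}

Chiong and Shum prove their theorems in the sparse case.\footnote{The factor $1/\sqrt{k}$ appears in their general description of $R$ and is understood in their Definition 2. It has no effect on the estimator.}

\subsection{Random Projection Estimator}

\begin{define}[Random projection estimator]
Let $Q_k$ be the criterion (\ref{Q}) computed from the compressed data $(R\bm{X}^{(i)},R\bm{p}^{(i)})$, $i=1,\dots,n$. The estimator is the set $\tilde\Theta_k=\argmin_{\bb\in\B}Q_k(\bb)$.
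\end{define}

To compare $Q_k$ with $Q$, insert a $d\times d$ matrix $M$ into the inner products in (\ref{Q}):
\begin{equation}\label{q}
q(\bb,M)=\sum_{a}\Bigg[\sum_{l=1}^{L}(\bm{p}^{(a_l)})'\,M\,\big(\bm{X}^{(a_{l+1})}-\bm{X}^{(a_l)}\big)\bb\Bigg]_+^2 .
\end{equation}
The function $q$ is non-random and does not depend on $k$. Because $(R\bm{u})\cdot(R\bm{p})=\bm{p}'R'R\bm{u}$, we have
\begin{equation}\label{key}
Q(\bb)=q(\bb,I),\qquad Q_k(\bb)=q(\bb,R'R).
\end{equation}

\subsection{Convergence}\label{convsection}

As in the original theorems, the dataset and the distribution $F$ are held fixed while $k\to\infty$. The proofs are in Appendix~\ref{proofs}.

\begin{theorem}[Uniform convergence of the criterion]\label{ucon}
For every dataset $\mathcal{D}$,
\[
\sup_{\bb\in\B}|Q_k(\bb)-Q(\bb)|\pto0 .
\]
\end{theorem}

For the estimator we use the identification condition of Chiong and Shum, namely that $Q$ is constant on a set and stays above that level away from it. Write $\dist(\bb,S)=\inf_{\bm{\theta}\in S}\|\bb-\bm{\theta}\|$.

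\begin{assumption}[Identified set]\label{exist}
There is a nonempty set $\Theta^*\subseteq\B$ on which $Q$ takes a constant value $Q^*$, and for every $\nu>0$,
\[
\gamma(\nu):=\inf\{Q(\bb)-Q^*:\ \bb\in\B,\ \dist(\bb,\Theta^*)\geq\nu\}>0 .
\]
\end{assumption}

\begin{theorem}[Convergence of the estimator]\label{conv}
For every dataset $\mathcal{D}$ satisfying Assumption~\ref{exist}, the half-Hausdorff distance from $\tilde\Theta_k$ to $\Theta^*$ tends to zero in probability:
\[
h_k:=\sup_{\bb\in\tilde\Theta_k}\dist(\bb,\Theta^*)\pto0 .
\]
\end{theorem}

Here an infimum over the empty set is $+\infty$. We set $h_k=0$ if $\tilde\Theta_k$ is empty, which cannot happen when $\B$ is compact.\footnote{We always bound the event $\{h_k>\nu\}$ by a measurable event. If $\B$ is so irregular that $h_k$ is not measurable, the results hold in outer probability.}

The matrix $R'R$ has rank at most $k$, so it is close to $I$ only once $k\geq d$. This is no obstacle to the two theorems, in which $d$ is fixed. For $k$ much smaller than $d$, what matters is that (\ref{q}) involves only $n^2b$ linear functions of $M$. Appendix~\ref{growing} uses this to obtain an error bound that is valid for all $k$ and $d$.

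\section{Two Examples}

Both examples use the following data. Take $n=b=2$ and $d\geq3$, and let $\bm{e}_j$ be the $j$-th coordinate vector of $\mathbb{R}^d$. Put
\[
\bm{X}^{(1)}=(\bm{e}_1\ \ \bm{e}_3),\qquad \bm{X}^{(2)}=0,\qquad \bm{p}^{(1)}=\bm{e}_1,\qquad \bm{p}^{(2)}=\bm{e}_2 .
\]
The model generates these shares with $\bb=(1,0)'$ and $\bm{\epsilon}=\bm{e}_2/2$. Counting the cycle through the two markets once, we get
\[
Q(\bb)=[-\beta_1]_+^2,\qquad Q_k(\bb)=[-U\beta_1-W\beta_2]_+^2,
\]
where $U=(\bm{e}_1-\bm{e}_2)'R'R\bm{e}_1$ and $W=(\bm{e}_1-\bm{e}_2)'R'R\bm{e}_3$.

\subsection{Dropping the Normalization}\label{ex1}

Fix $d$ and let $\B=\mathbb{R}^2$. Assumption~\ref{exist} holds with $\Theta^*=\{\beta_1\geq0\}$ and $\gamma(\nu)=\nu^2$. The variable $W$ is the average of the $k$ i.i.d.\ terms $(Z_{i1}-Z_{i2})Z_{i3}$, which have mean zero and variance two. Hence $\Pr(W=0)\to0$ by the central limit theorem. When $W\neq0$, the point $\bb=t(-1,U/W)'$ satisfies
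\[
Q_k(\bb)=0,\qquad Q(\bb)=t^2,\qquad \dist(\bb,\Theta^*)=t
\]
for every $t>0$. The suprema in both theorems are therefore infinite with probability tending to one. Thus neither theorem holds without some boundedness condition.

\subsection{A Choice Set That Grows}\label{ex2}

Appendix D of \citet{cs16} states a supplementary result, which asserts convergence when $d=O(k^2)$ and $s=\sqrt{d}$. Besides Assumption~\ref{exist}, it requires that the covariate columns have bounded norms and bounded average fourth powers. As printed, that statement is too strong.

Let $\B$ be the unit circle, and take $d=k^2$ and $s=k$ with $k\geq2$. Our data satisfy both covariate conditions. They also satisfy Assumption~\ref{exist}, with $\Theta^*$ the half-circle $\{\beta_1\geq0\}$ and with $\gamma$ independent of $d$. Columns 1 and 3 of $R$ both vanish with probability $(1-1/k)^{2k}\to e^{-2}$. On that event $Q_k$ is identically zero, so $\tilde\Theta_k=\B$ and $h_k=\sqrt2$.

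The cause is the known failure of very sparse projections on sparse vectors \citep{ac,gp}. Appendix~\ref{growing} proves a corrected statement.

\section{Conclusion}

The convergence theorem of Chiong and Shum reduces to the law of large numbers for $R'R$. The argument uses nothing about cyclic monotonicity beyond the identity (\ref{key}). It therefore applies, on a bounded parameter space, to any criterion that is a continuous function of the parameter and of inner products between data columns, whether or not that criterion is convex.

\appendix

\section{Proof of Theorems in Section~\ref{convsection}}\label{proofs}

{\bfseries Proof of Theorem~\ref{ucon}:} The $(j,m)$ entry of $R'R$ is $\frac1k\sum_{i=1}^k Z_{ij}Z_{im}$. This is an average of i.i.d.\ integrable variables whose mean is $1$ if $j=m$ and $0$ otherwise. By the law of large numbers, $R'R\pto I$.

The function $q$ in (\ref{q}) is continuous, so it is uniformly continuous on the compact set $\overline{\B}\times\{M:\|M-I\|\leq1\}$. Given $\varepsilon>0$, there is thus a $\delta\in(0,1]$ such that $|q(\bb,M)-q(\bb,I)|\leq\varepsilon$ whenever $\bb\in\B$ and $\|M-I\|\leq\delta$. By (\ref{key}),
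\[
\Pr\Big(\sup_{\bb\in\B}|Q_k(\bb)-Q(\bb)|>\varepsilon\Big)\leq\Pr\big(\|R'R-I\|>\delta\big)\to0 .\tag*{$\square$}
\]

{\bfseries Proof of Theorem~\ref{conv}:} Fix $\bb^*\in\Theta^*$ and let $\varepsilon_k=\sup_{\B}|Q_k-Q|$. Every $\bb\in\B$ with $Q_k(\bb)\leq Q_k(\bb^*)$, and in particular every $\bb\in\tilde\Theta_k$, satisfies
\begin{equation}\label{chain}
Q(\bb)\leq Q_k(\bb)+\varepsilon_k\leq Q_k(\bb^*)+\varepsilon_k\leq Q^*+2\varepsilon_k .
\end{equation}
If such a point has $\dist(\bb,\Theta^*)\geq\nu$, then $2\varepsilon_k\geq\gamma(\nu)$. Hence, for every $\nu>0$, Assumption~\ref{exist} and Theorem~\ref{ucon} give
\[
\Pr(h_k>\nu)\leq\Pr\big(2\varepsilon_k\geq\gamma(\nu)\big)\to0 .\tag*{$\square$}
\]

\section{Additional convergence results}\label{add}

\subsection{Unbounded Parameter Spaces}

\begin{proposition}\label{unbounded}
Let $\B$ be convex and possibly unbounded. If Assumption~\ref{exist} holds with $\Theta^*$ bounded, then $h_k\pto0$.
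\end{proposition}

\begin{proof}
Fix $\nu>0$ and $\bb^*\in\Theta^*$. Put $r=\nu+\diam\Theta^*$, $\B_r=\{\bb\in\B:\|\bb-\bb^*\|\leq r\}$ and $\varepsilon_k=\sup_{\B_r}|Q_k-Q|$. By Theorem~\ref{ucon} for $\B_r$, the event $2\varepsilon_k<\gamma(\nu)$ has probability tending to one. On this event, (\ref{chain}) shows that every $\bb\in\B_r$ with $Q_k(\bb)\leq Q_k(\bb^*)$ has $\dist(\bb,\Theta^*)<\nu$.

It remains to check that $\tilde\Theta_k\subseteq\B_r$ on the same event. Otherwise the segment from $\bb^*$ to some minimizer contains a point $\bb\in\B$ with $\|\bb-\bb^*\|=r$. Since $t\mapsto[t]_+^2$ is convex, so is $Q_k$, and therefore $Q_k(\bb)\leq Q_k(\bb^*)$. But $\dist(\bb,\Theta^*)\geq r-\diam\Theta^*=\nu$, a contradiction.
\end{proof}

\subsection{Growing Choice Sets}\label{growing}

Let $R$ be sparse with parameter $s$, and define
\[
V=\max_{\bm{x},\bm{p}}\Big\{2\|\bm{x}\|^2\|\bm{p}\|^2+s\sum_{j=1}^d x_j^2p_j^2\Big\},
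\qquad
g(\nu)=\sqrt{Q^*+\gamma(\nu)}-\sqrt{Q^*}.
\]
Here $\bm{x}$ ranges over the columns of all the $\bm{X}^{(i)}$, and $\bm{p}$ over all the share vectors.

\begin{theorem}[Error bound]\label{bound}
Suppose that $\|\bb\|\leq1$ on $\B$ and that Assumption~\ref{exist} holds. Then, for all $k$, $d$, $s$ and $\nu>0$,
\[
\Pr(h_k>\nu)\leq\frac{C\,V}{k\,g(\nu)^2},\qquad\text{where } C=16\,b\sum_a L(a)^2 .
\]
\end{theorem}

\begin{proof}
Let $G(M)$ be the matrix whose row for the cycle $a$ is $\sum_l(\bm{p}^{(a_l)})'M(\bm{X}^{(a_{l+1})}-\bm{X}^{(a_l)})$. It is linear in $M$, and $\sqrt{q(\bb,M)}=\|[G(M)\bb]_+\|$, with positive parts taken coordinatewise. The norm and the positive part are both 1-Lipschitz, so by (\ref{key}),
\[
\sup_{\B}\big|\sqrt{Q_k}-\sqrt{Q}\big|\leq\Delta:=\|G(R'R-I)\| .
\]
The comparison (\ref{chain}), applied to the square roots, shows that $h_k>\nu$ implies $2\Delta\geq g(\nu)$.

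To bound $\Delta$ we repeat a moment calculation of \citet{lhc}. Let $\bm{z}$ be a row of $(Z_{ij})$. Its entries are independent, with mean $0$, variance $1$ and fourth moment $s$. On expanding the product below, only terms whose indices are paired or all equal have nonzero mean, so
\[
\E\big[(\bm{z}\cdot\bm{p})^2(\bm{z}\cdot\bm{x})^2\big]=\|\bm{x}\|^2\|\bm{p}\|^2+2(\bm{p}\cdot\bm{x})^2+(s-3)\sum_jx_j^2p_j^2 .
\]
Thus $(\bm{z}\cdot\bm{p})(\bm{z}\cdot\bm{x})$ has mean $\bm{p}\cdot\bm{x}$ and, by the Cauchy--Schwarz inequality, variance at most $V$. Averaging over the $k$ rows gives $\E[(\bm{p}'(R'R-I)\bm{x})^2]\leq V/k$.

Each of the $b$ entries in row $a$ of $G(R'R-I)$ is a signed sum of $2L(a)$ terms of the form $\bm{p}'(R'R-I)\bm{x}$, so its second moment is at most $4L(a)^2V/k$. Hence $\E[(2\Delta)^2]\leq CV/k$, and Markov's inequality finishes the proof.
\end{proof}

Now let $d$, $s$ and the data vary with $k$, keeping $n$ and $b$ fixed. Suppose that the hypotheses of Theorem~\ref{bound} hold along the sequence and that, for each $\nu$, the gap $g(\nu)$ stays bounded away from zero. Then $h_k\pto0$ whenever $V=o(k)$. There are two notable cases.

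\begin{enumerate}
\item[(i)] If the covariate columns have bounded norms, then $V=O(s)$, because $\|\bm{p}\|\leq1$. For $s=\sqrt{d}$, convergence holds when $d=o(k^2)$. By Section~\ref{ex2}, this cannot be relaxed to $d=O(k^2)$.
\item[(ii)] If $\|\bm{x}\|^2=O(d)$ for all covariate columns, the largest share is $O(1/d)$, and $s\leq d$, then $V=O(1)$. Convergence then holds however fast $d$ grows.
\end{enumerate}

\end{document}
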